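\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\up}{{\uparrow}}
\newcommand{\argmax}{\operatorname{argmax}}
\newenvironment{pf}{\noindent{\it Proof:}}{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Efficient Nash Points of Quasi-Leontief Games:\\ A Corrected Existence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Briec, Liang and Horvath stated an existence theorem for efficient Nash points of quasi-Leontief games on compact semilattices. As printed, the theorem is false: its proof needs a certain map to be upper semicontinuous, and the hypotheses do not imply this. We prove the theorem with that one property added as an assumption. The map turns out to be single valued, and an explicit formula reduces the problem to Brouwer's Theorem. Absolute retracts, acyclicity, the Eilenberg--Montgomery Theorem and the Lawson hypothesis are not needed. For globally quasi-Leontief games the printed statement is true, and we prove it by iteration.

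\section{Introduction}

A real valued function $v$ on a partially ordered set $Z$ is {\bf quasi-Leontief} \cite{blh1} if to each $z\in Z$ there corresponds a point $v^\circ(z)\in Z$ with
\begin{equation}\label{ql}
\{z'\in Z: v(z')\geqslant v(z)\}=\up v^\circ(z),
\end{equation}
where $\up c=\{z'\in Z: z'\geqslant c\}$. The point $z$ is {\bf efficient} if it is the least element of this set, that is, if $v^\circ(z)=z$. The efficient points form the set $\mathcal E(v)$.

Consider a game $\mathcal G=(u_i,X_i)_{i\in[n]}$ with payoffs $u_i:X\to\mathbb R$, where $X=\prod_iX_i$ is ordered coordinatewise, and put $u_i[x_{-i}](z)=u_i(x_{-i};z)$. The game is {\bf globally} quasi-Leontief if every $u_i$ is quasi-Leontief, and {\bf individually} quasi-Leontief, a weaker condition, if every $u_i[x_{-i}]$ is. An {\bf efficient Nash point} is a point $x\in X$ such that each $x_i$ is an efficient maximizer of $u_i[x_{-i}]$.

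Throughout, a {\bf compact semilattice} is a nonempty compact metrizable inf-semilattice in which $\wedge$ is continuous. Its order is closed, because $x\leqslant y$ means $x\wedge y=x$. It is {\bf Lawson} if every point has a neighbourhood base of subsemilattices.

\medskip
The main theorem of Briec, Liang and Horvath \cite[Theorem 3.1.7]{blh2} asserts that a quasi-Leontief game of either kind has an efficient Nash point when
\begin{itemize}
\item[(H1)] the $X_i$ are path connected, locally connected, Lawson compact semilattices;
\item[(H2)] the $u_i$ are continuous;
\item[(H3)] each of the maps $u_i[x_{-i}]^\circ:X_i\to X_i$ is continuous.
\end{itemize}
Their argument involves the set valued maps
\[
\mathbb P(x)=\prod_{i}\mathcal E(u_i[x_{-i}]),\qquad
\mathbb E(x)=\prod_{i}\argmax\big(u_i[x_{-i}];\mathcal E(u_i[x_{-i}])\big).
\]
It passes from the upper semicontinuity of $\mathbb P$ to that of $\mathbb E$, and applies the Eilenberg--Montgomery Theorem to $\mathbb E$. But (H1)--(H3) make neither map upper semicontinuous, and {\it the statement as printed is false} for individually quasi-Leontief games. Some further assumption is therefore unavoidable. We add only the property on which the original proof relies, the upper semicontinuity of $\mathbb E$. It holds, for instance, if the continuity in (H3) is joint in $x_{-i}$ and the argument.

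\medskip
Our starting point is that $\mathbb E$ is single valued. Suppose that the $X_i$ are compact and the $u_i$ continuous. Applying (\ref{ql}) to a maximizer of $u_i[x_{-i}]$ gives a point $b_i(x)$, the {\bf least best reply}, such that
\begin{equation}\label{best}
\argmax(u_i[x_{-i}];X_i)=\up b_i(x).
\end{equation}
A maximizer is efficient exactly when it is the least element of this set. So, with $b=(b_1,\dots,b_n):X\to X$,
\begin{center}
{\it $\mathbb E(x)=\{b(x)\}$, and the efficient Nash points are the fixed points of $b$.}
\end{center}

Section \ref{secglob} proves the printed statement for globally quasi-Leontief games, where $b$ is isotone.

Section \ref{secind} gives two counterexamples for individually quasi-Leontief games and then the corrected statement, Theorem \ref{main}. Its proof consists of the observation above and Section \ref{seceff}. No result of \cite{blh1} or \cite{blh2} is used.

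\section{Globally quasi-Leontief games}\label{secglob}

Here the classical iteration of least best replies, as in Topkis \cite{topkis}, is enough.

\begin{prop}
A globally quasi-Leontief game with continuous payoffs on compact semilattices has an efficient Nash point.
\end{prop}

\begin{pf}
For $y\in X$ we have $u_i^\circ(y)\leqslant y$, so (\ref{ql}) shows that $u_i[y_{-i}](z)\geqslant u_i(y)$ if and only if $z\geqslant u_i^\circ(y)_i$. The game is thus individually quasi-Leontief, and for $y=(x_{-i};b_i(x))$ we have $u_i^\circ(y)_i=b_i(x)$. By (\ref{ql}), $u_i$ is isotone. Hence $x'\geqslant x$ implies
\[
u_i(x'_{-i};b_i(x'))\geqslant u_i(x'_{-i};b_i(x))\geqslant u_i(y),
\]
and so $b_i(x')\geqslant u_i^\circ(y)_i=b_i(x)$. Thus $b$ is isotone.

The closed sets $\{y:y\leqslant x\}$, $x\in X$, have the finite intersection property, so $X$ has a least element $x^0$. The sequence $x^{m+1}=b(x^m)$ increases. Since the order is closed, any cluster point is its supremum, so it converges to its supremum $x$. From $x^{m+1}=b(x^m)\leqslant b(x)$ we get $x\leqslant b(x)$. Since $x_i^{m+1}$ maximizes $u_i[x^m_{-i}]$ and $u_i$ is continuous, $x_i$ maximizes $u_i[x_{-i}]$. By (\ref{best}), $x\geqslant b(x)$.
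\end{pf}

\section{Individually quasi-Leontief games}\label{secind}

We first show that (H1)--(H3) do not suffice. We write $s^+=\max\{s,0\}$.

\medskip\noindent{\bf Example 1.} Let $X_1=X_2=[0,1]$ and
\[
u_1(r,y)=ry,\qquad u_2(r,y)=(1-r)y.
\]
Each player's payoff is strictly increasing or constant in that player's own variable. So each map in (H3) is the identity or the constant $0$, and (H1)--(H3) hold. At a fixed point $(r,y)$ of $b$ we would have
\begin{equation}\label{cycle}
y>0\ \Rightarrow\ r=1\ \Rightarrow\ y=0\ \Rightarrow\ r=0\ \Rightarrow\ y=1,
\end{equation}
which is impossible. There is no efficient Nash point.

\medskip
Lemma 3.1.5 of \cite{blh2}, which is meant to supply the upper semicontinuity of $\mathbb P$, has a hypothesis that the theorem omits: $u_i[x_{-i}]^\circ(z)$ is continuous in $x_{-i}$ for each fixed $z$. Restoring this hypothesis does not save the theorem.

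\medskip\noindent{\bf Example 2.} Let $X_1=\{z=(p,q,r)\in[0,1]^3:p+q\leqslant1\}$, a compact convex subsemilattice of $\mathbb R^3$. Let $X_2=[0,1]$ and
\[
u_1(z,y)=\min\{p-y,\ q-1+y,\ y(r-1)\},\qquad u_2(z,y)=\min\{y,1-r\}.
\]
Then $u_2[z]^\circ(y)=\min\{y,1-r\}$. With $\lambda=u_1(z,y)\leqslant0$,
\[
u_1[y]^\circ(z)=\big((\lambda+y)^+,\ (\lambda+1-y)^+,\ \rho\big),
\]
where $\rho=(1+\lambda/y)^+$ for $y>0$ and $\rho=0$ for $y=0$. These expressions are continuous in $z$ and in $y$ separately. The only point to check is the continuity of $\rho$ at $y=0$ for fixed $z$. As $q-1\leqslant-p$, we have $\lambda\leqslant-|p-y|$. Whether $p=0$ or $p>0$, it follows that $\lambda\leqslant-y$, and so $\rho=0$, for all small $y$.

Thus (H1)--(H3) and the omitted hypothesis all hold. The least best reply to $y$ is $(y,1-y,1)$ for $y>0$ and $(0,1,0)$ for $y=0$. The least best reply to $z$ is $1-r$. Again (\ref{cycle}) excludes an efficient Nash point.

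\medskip
In Example 2 the point $(y,1-y,1)$ is efficient for $u_1[y]$ when $y>0$ but not when $y=0$, so Lemma 3.1.5 of \cite{blh2} fails too. The modulus of continuity in its proof depends on the index of the sequence.

\subsection{Efficient Nash points from Brouwer's Theorem}\label{seceff}

The proof in \cite{blh2} uses a theorem of Brown \cite{brown} to show that the values of $\mathbb E$ are acyclic, and a theorem of McWaters \cite{mcw} to show that $X$ is an absolute retract. Since $\mathbb E$ is single valued, McWaters' theorem and the fixed point property of compact absolute retracts would suffice, but the difficulty would then remain inside a citation. We use only two textbook facts, neither of which involves an order.

\begin{itemize}
\item[(B)] (Brouwer) A continuous map of a finite dimensional simplex into itself has a fixed point.
\item[(P)] A compact, connected, locally connected metric space is path connected, and for every $\varepsilon>0$ there is $\eta>0$ such that any two points at distance less than $\eta$ are joined by a path of diameter less than $\varepsilon$ \cite[Section 31]{willard}.
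\end{itemize}

The next lemma follows Schauder's method of factoring through a simplex by a partition of unity. The idea of mapping a simplex into a semilattice by means of paths is also known. Horvath and Llinares Ciscar \cite{hl} use it when intervals are path connected. It also underlies the work of Curtis and Nguyen To Nhu \cite{cn} on spaces of finite subsets, and the retract theorem for Lawson semilattices recalled in \cite[Proposition 1]{bv}. Here the whole map is given by one formula, (\ref{formula}), with no extension from skeleton to skeleton.

\begin{lem}\label{approx}
Let $X$ be a connected, locally connected compact semilattice with metric $d$, let $f:X\to X$ be continuous and let $\varepsilon>0$. There is a nonempty finite set $F\subset X$ all of whose points are within $2\varepsilon$ of $f(\bigwedge F)$.
\end{lem}

\begin{pf}
Take $\eta$ as in (P), let $\delta=\min\{\varepsilon,\eta/2\}$, and cover $X$ by open balls of radius $\delta$ with centres $a_1,\dots,a_N$. For all $j,k\in[N]$ choose a continuous $\gamma_{jk}:[0,\infty)\to X$, equal to $a_j$ at $0$ and to $a_k$ on $[1,\infty)$, whose image has diameter less than $\varepsilon$ if $d(a_j,a_k)<2\delta$. On the simplex $\Delta=\{t\in\mathbb R^N_+:\sum_jt_j=2N\}$ define
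\begin{equation}\label{formula}
F(t)=\big\{\gamma_{jk}\big((t_j-1)t_k\big):\ j,k\in[N],\ t_j\geqslant1\big\},\qquad g(t)=\bigwedge F(t).
\end{equation}
Every $t\in\Delta$ has a coordinate $t_l\geqslant2$, so $F(t)$ is not empty.

The map $g$ is continuous. Indeed, an index $j$ with $t_j=1$ contributes only the point $a_j$ to $F(t)$, and $l$ already contributes that point as $\gamma_{lj}((t_l-1)t_j)$. So, for $J\subset[N]$, on the closed set
\[
\{t\in\Delta:\ t_j\geqslant1\text{ for }j\in J,\ \ t_j\leqslant1\text{ for }j\notin J\}
\]
$g$ equals the continuous map $\bigwedge_{j\in J,\,k\in[N]}\gamma_{jk}((t_j-1)t_k)$. These finitely many closed sets cover $\Delta$.

Define the continuous map $\varphi:X\to\Delta$ by
\[
\varphi_j(z)=2N\,\frac{(\delta-d(z,a_j))^+}{\sum_k(\delta-d(z,a_k))^+}.
\]
By (B), $\varphi\circ f\circ g$ has a fixed point $t$. Put $w=f(g(t))$, so that $d(w,a_j)<\delta$ whenever $t_j>0$. Let $z=\gamma_{jk}((t_j-1)t_k)$, with $t_j\geqslant1$, be a point of $F(t)$. If $t_k=0$ then $z=a_j$, and if $t_k>0$ then $d(a_j,a_k)<2\delta$. In both cases $d(z,a_j)<\varepsilon$, hence $d(z,w)<2\varepsilon$. Take $F=F(t)$.
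\end{pf}

\begin{thm}\label{main}
An individually quasi-Leontief game has an efficient Nash point provided that:
\begin{itemize}
\item[$(1)$] the $X_i$ are connected, locally connected compact semilattices;
\item[$(2)$] the $u_i$ are continuous;
\item[$(3)$] $\mathbb E$ is upper semicontinuous, that is, $b$ is continuous.
\end{itemize}
\end{thm}

\begin{pf}
The product $X$ also has the properties in $(1)$. Lemma \ref{approx} gives nonempty finite sets $F_m$ whose points are within $1/m$ of $b(x^m)$, where $x^m=\bigwedge F_m$. Pass to a subsequence along which $x^m\to x$. Then $z^m\to b(x)$ for every choice of points $z^m\in F_m$. Since $x^m\leqslant z^m$, we obtain $x\leqslant b(x)$.

Now fix $i$ and choose $z^m$ to minimize $z\mapsto u_i[x^m_{-i}](z_i)$ on $F_m$. By (\ref{ql}), the point $u_i[x^m_{-i}]^\circ(z^m_i)$ lies below $z_i$ for all $z\in F_m$, and therefore below $x^m_i$. This means that $u_i(x^m)\geqslant u_i(x^m_{-i};z^m_i)$. In the limit, $u_i(x)\geqslant u_i(x_{-i};b_i(x))$, and (\ref{best}) gives $x_i\geqslant b_i(x)$. Hence $x=b(x)$.
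\end{pf}

\begin{cor}
An individually quasi-Leontief game satisfying $(1)$ and $(2)$ has an efficient Nash point in each of the following cases:
\begin{itemize}
\item[$(a)$] {\rm(H3)} holds and $\mathbb P$ is upper semicontinuous;
\item[$(b)$] for every $i$, the map $(x_{-i},z)\mapsto u_i[x_{-i}]^\circ(z)$ is continuous.
\end{itemize}
\end{cor}

\begin{pf}
The graph of $\mathbb P$ consists of the pairs $(x,y)$ with $u_i[x_{-i}]^\circ(y_i)=y_i$ for all $i$. It is closed in case $(b)$. It is also closed in case $(a)$, where $\mathbb P$ is upper semicontinuous with closed values. The graph of $b$ is cut out of it by the closed conditions $u_i(x_{-i};y_i)\geqslant u_i(x_{-i};z)$, for $i\in[n]$ and $z\in X_i$. As $X$ is compact, $b$ is continuous.
\end{pf}

Brouwer's Theorem cannot be avoided, since it follows from case $(b)$. Given a continuous $f:[0,1]^n\to[0,1]^n$, let $2n$ players choose numbers $x_i,y_i\in[0,1]$ and receive $\min\{x_i,f_i(y)\}$ and $\min\{y_i,x_i\}$ respectively. An efficient Nash point satisfies $y=x=f(y)$.

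\bigskip\noindent{\bf A final remark:} Luo's theorem \cite{luo}, as applied in \cite{blh2}, gives Nash points when the order intervals are path connected, but says nothing of efficiency. Theorem \ref{main} and its corollary remain true if $(1)$ is replaced by the assumption that the $X_i$ are compact semilattices with path connected intervals. This includes the compact inf-convex subsets of Euclidean space in \cite[Corollary 3.1.8]{blh2}.

To see this, repeat the construction of Lemma \ref{approx} with $f=b$, $\delta=\varepsilon$, and $\gamma_{jk}$ running in $[a_j\wedge a_k,a_j]\cup[a_j\wedge a_k,a_k]$. In particular $\gamma_{jj}$ is constant. For the fixed point $t$, put $x=g(t)$ and $A=\{a_j:t_j>0\}$. The points of $A$ are within $\varepsilon$ of $b(x)$, and $\bigwedge A\leqslant x\leqslant a_l$ for any $l$ with $t_l\geqslant2$. The proof of Theorem \ref{main} applies with $A$ in place of $F$: its first paragraph needs only the second inequality, and its second paragraph only the first.

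\end{document}
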